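\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}

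\title{How Much Slack Can Moment Matching Afford?\\ Lower Bounds for Testably Learning Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollakota, Klivans and Kothari \cite{GKK23} showed that halfspaces over $\R^d$ can be testably learned by comparing low-degree moments with those of a known target. For constant error, their tester requires every moment to be correct up to $1/\poly(d)$. Their analysis uses much less: only that each one-dimensional projection has the right moments up to a small constant.

We show that this gap is almost entirely inherent. Assuming the Exponential Time Hypothesis (ETH) and exponentially hard LWE, no polynomial-time tester-learner accepts all marginals whose projections are Gaussian up to $\tau=d^{-1/\poly(\log\log d)}$, both in total variation and in their moments. This holds for arbitrary hypotheses and even for weak learning. Yet moment matching handles each of these marginals once its moments are known, and handles all of them at once if $\tau$ is a small enough inverse polynomial.

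We prove two further limits within the exact family considered in \cite{GKK23}. Without knowledge of the target, testing anticoncentration under $\alpha$-strictly subexponential tails takes time $d^{(1/\alpha)^{\Omega(1)}}$ under Gap-ETH. With knowledge of the target, statistical query learners need complexity $d^{\Omega(1/\eps^2)}$ for \emph{every} target in the family.
\end{abstract}

\section{Introduction}

An agnostic learner must compete with the best concept in a class, whatever the labels may be. Efficient agnostic learners for halfspaces rely on assumptions about the marginal distribution, and say nothing when those assumptions fail. The testable learning model of Rubinfeld and Vasilyan \cite{RV23} repairs this. The algorithm may reject its input, but it must learn whenever it accepts, and it must accept whenever the marginal is the intended one.

Gollakota, Klivans and Kothari \cite{GKK23} gave a general algorithm in this model. Suppose that every one-dimensional projection of the target has bounded density and tails $\exp(-\Omega(t^{1+\alpha}))$. Their tester checks that all moments of degree at most $k=\wt O(\eps^{-(1+\alpha)/\alpha})$ agree with those of the target up to a slack of $d^{-\wt O(k)}$. If they do, polynomial regression reaches error $\opt+\eps$. The running time is $d^{\wt O(k)}$.

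This test is far stricter than the reason for its success. A halfspace sees a single projection of the data, and regression works as soon as every projection has approximately the right moments, up to a slack that does not depend on $d$. One would like a tester that accepts all such distributions. A closely related issue is that the tester has to be told the moments of its target. Whether this can be avoided is posed as an open question in \cite[Section 1.1]{GKK23}. We give lower bounds on the slack, on the need to know the target, and on the running time.

\subsection{Our results}

\paragraph{Nearly Gaussian marginals.}
Our main result applies to a very narrow family of marginals, and hence to every family containing it.

\begin{definition}\label{def:near}
Let $0<\tau\le 1/6$. A distribution on $\R^d$ is \emph{$\tau$-nearly Gaussian} if it is a mixture of centered Gaussians $\calN(0,\Sigma)$ with $\ex\Sigma=I$, and for every unit vector $v$,
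\begin{enumerate}
\item[(a)] $\big(\ex|v^T\Sigma v-1|^{1/\tau}\big)^{\tau}\le\tau$, and
\item[(b)] $\inn{x,v}$ has density at most $1$.
\end{enumerate}
We write $\calG_d(\tau)$ for the family of these distributions.
\end{definition}

Every projection of such a distribution is $2\tau$-close to $\calN(0,1)$ in total variation. For $j\le1/\tau$, its $j$th moment is the Gaussian one up to a factor $1\pm j\tau$. Its tails are subgaussian up to an additive $e^{-1/\tau}$ (Lemma~\ref{lem:properties}).

\begin{theorem}[The slack must be almost polynomially small; see Theorem~\ref{thm:main}]\label{thm:main-intro}
Assume ETH and the exponential hardness of LWE. There is a constant $C$ such that, for $\tau=d^{-1/(\log\log d)^C}$, no polynomial-time tester-learner for halfspaces accepts every marginal in $\calG_d(\tau)$. This holds even if, for an arbitrarily small constant $\eps>0$, the learner only has to reach error $\frac12-\eps$ when $\opt\le\eps$.
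\end{theorem}

The theorem should be read against two consequences of moment matching, both for constant $\eps$ (Proposition~\ref{prop:upper}). First, one polynomial-time tester-learner accepts all of $\calG_d(\tau)$ when $\tau=d^{-\wt O(1/\eps^2)}$. So inverse polynomial slack suffices, and almost inverse polynomial slack is necessary. Second, once $\tau$ is a small constant, each individual member of $\calG_d(\tau)$ is a target for which halfspaces are testably learnable in polynomial time. So the hardness comes entirely from not knowing the target. In particular, the question of \cite{GKK23} has a negative answer if their tail condition is relaxed by the additive term $\exp(-d^{1/(\log\log d)^C})$.

\paragraph{Exact tail bounds.}
If the tail condition is kept exactly, we can still rule out testers that certify anticoncentration, as the moment-matching tester does \cite[Corollary 1.5]{GKK23}. For $0\le\alpha\le1$, let $\calS_\alpha$ be the family of isotropic distributions whose unit projections have density at most $1$ and satisfy $(\ex|\inn{x,v}|^k)^{1/k}\le20k^{1/(1+\alpha)}$ for all integers $k\ge1$. For $\alpha>0$ this is the moment form of the condition in \cite[Definition 5.1]{GKK23}, with fixed constants. Call a distribution \emph{$\delta$-degenerate} if $\pr[|\inn{x,v}|\le\delta]\ge1-\delta$ for some unit vector $v$.

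\begin{theorem}[Testing anticoncentration without the target; see Theorem~\ref{thm:exact}]\label{thm:exact-intro}
Fix $\delta>0$, and consider a tester that accepts every member of $\calS_\alpha$ and rejects every $\delta$-degenerate distribution. Under ETH, it cannot run in polynomial time if $\alpha=0$. Under Gap-ETH, it needs time $d^{(1/\alpha)^{\Omega(1)}}$ as $\alpha\to0$.
\end{theorem}

For a known target and small $\delta$, matching moments of degree four solves this problem, by the Paley--Zygmund inequality. This takes time $d^{O(1)}$ with an exponent independent of $\alpha$.

\paragraph{No target is easier than the Gaussian.}
The running time of \cite{GKK23} is known to be nearly optimal in the statistical query (SQ) model when the target is Gaussian \cite{DKPZ21}. A short argument extends that lower bound to all of their targets.

\begin{theorem}[See Theorem~\ref{thm:sq}]\label{thm:sq-intro}
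For every anticoncentrated marginal with subexponential tails, and $d\ge\poly(1/\eps)$, agnostically learning halfspaces up to excess error $\eps$ has SQ complexity $d^{\Omega(1/\eps^2)}$.
\end{theorem}

Thus for $\alpha=1$ the exponent $\wt O(1/\eps^2)$ is nearly optimal for each target separately.

\paragraph{Techniques.}
We encode a formula as a linear space $V$ of matrices. A satisfying assignment gives a rank-one matrix $uu^T\in V$. If there is no satisfying assignment, the operator norm of every matrix in $V$ is tiny compared with its Frobenius norm.

The main step turns $V$ into a distribution. Its directions are the vector-valued polynomials $F$ of a Gaussian matrix $G$ \emph{whose Jacobians lie in $V$}, and its conditional variance in direction $F$ is essentially $\|F(G)\|^2$. If $V$ is far from rank one, almost all of the variation of $F$ goes into rotating $F(G)$, and very little into changing its length. Every projection is then nearly Gaussian. If $uu^T\in V$, then $F(G)=P(Gu)u$ is a legal direction for every low-degree polynomial $P$. Halfspaces then simulate polynomial threshold functions, which are hard to learn under LWE. A tester-learner must accept in the first case and reject in the second, so it decides satisfiability.

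\subsection{Related work}

Tester-learners that accept an entire family of marginals were introduced in \cite{GKSV23}, which obtains error $O(\opt)+\eps$ under a Poincar\'e inequality and mild regularity conditions. That paper also raises the problem of testing whether the input moments match those of some member of a family. Tester-learners can be made tolerant to perturbations that are small in total variation on $\R^d$ \cite{GSSV24}. Theorem~\ref{thm:main-intro} shows that this fails for perturbations that are small on every projection, and hence for the halfspace fooling distance studied in \cite{BDF26}.

Moment bounds have efficient certificates for subgaussian \cite{DHPT25} and log-concave \cite{Sto26} distributions. Anticoncentration has quasi-polynomial certificates for a class that includes anticoncentrated bounded product distributions \cite{BKRTV24}. The closest published lower bound that we know of is due to Hopkins and Li \cite{HL19}, building on \cite{BBHKSZ12}. Under the Small-Set Expansion Hypothesis, they show that it is hard to distinguish a constant number of subgaussian moments from a large fourth moment. In Theorem~\ref{thm:main-intro} the moments are nearly equal to the Gaussian ones, almost polynomially many are controlled, and the conclusion concerns improper learning.

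Section~\ref{sec:subspace} is a form of the hardness of the best separable state problem, first derived from ETH by Harrow and Montanaro \cite{HM13} using the encoding of \cite{ABDFS09}. We need a larger gap, so we give a proof. It uses their observation that separable tests can be applied in sequence, together with blocks of variables as in birthday repetition \cite{MR17}. The gradient estimate in Lemma~\ref{lem:distribution} is a refined Kato inequality in the spirit of Stein and Weiss \cite{SW60}. Deriving hardness for halfspaces from polynomial threshold functions follows \cite{Dan16,Tie23}. Section~\ref{sec:lwe} adapts the passage from LWE to Gaussian examples in \cite{GVV22,DKR23}, and uses a hidden sparse linear dependency as in \cite{ABW10}.

\section{Preliminaries}

\subsection{Notation and conventions}

Logarithms are natural, $Z$ is a standard Gaussian, and $\|Y\|_p=(\ex|Y|^p)^{1/p}$ for a random variable $Y$. We use three standard facts about a polynomial $Q$ of degree $r$ in independent standard Gaussians:
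\[
\var Q\le\ex\|\nabla Q\|^2,\qquad \ex\|\nabla Q\|^2\le r\ex Q^2,\qquad \|Q\|_p\le(p-1)^{r/2}\|Q\|_2\quad(p\ge2).
\]
The first is the Poincar\'e inequality and the last is hypercontractivity.

We describe reductions over the reals. An algorithm running in time $T$ reads at most $T$ bits of any coordinate. Whenever we need a sample to have an exact law, its coordinates have bounded densities. Working with $\poly(T,d)$ bits of precision therefore changes the relevant probabilities by $o(1)$.

\subsection{Learning models}

For a distribution on $\R^d\times\{\pm1\}$, let $\opt$ be the least error of a halfspace. A tester-learner draws labeled examples and either rejects or accepts. If it accepts, it outputs a hypothesis, which may be any circuit.

\begin{definition}
An algorithm is an \emph{$\eps$-weak tester-learner} for a family $\mathcal F$ of marginals if the following hold.
\begin{itemize}
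\item (Completeness.) If the marginal lies in $\mathcal F$, it accepts with probability at least $0.99$.
\item (Soundness.) For every labeled distribution with $\opt\le\eps$, the probability that it accepts and outputs a hypothesis of error more than $\frac12-\eps$ is at most $0.01$.
\end{itemize}
\end{definition}

The usual definition \cite{GKSV23} asks for error at most $\opt+\eps$, or $O(\opt)+\eps$, on every labeled distribution. Either guarantee gives a weak tester-learner when $\eps$ is small.

\subsection{Hardness assumptions}

We use ETH in its randomized form: no bounded-error algorithm decides 3SAT on $M$ clauses in time $2^{o(M)}$ \cite{IPZ01}.

Fix suitable constants $\Delta$ and $\gamma>0$. A \emph{gap formula} is a CNF with $N$ clauses, each on at most three distinct variables, in which each variable occurs at most $\Delta$ times. It is promised either to be satisfiable or to have at least $\gamma N$ clauses falsified by every assignment. By Dinur's PCP theorem \cite{Din07} and the standard reduction to bounded occurrence, 3SAT on $M$ clauses reduces in polynomial time to gap formulas with
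\begin{equation}\label{eq:pcp}
M\le N\le M(\log M)^{c_1},
\end{equation}
where $c_1$ is a fixed integer. Gap-ETH \cite{Din16,MR17} asserts that deciding gap formulas takes randomized time $2^{\Omega(N)}$.

For a dimension $\ell$, let $q$ be the least prime exceeding $\ell^2$. Let $\mathbf B\in\Z_q^{n\times\ell}$ and $s\in\Z_q^\ell$ be uniform, and let $e\in\Z^n$ have independent entries obtained by rounding $\calN(0,\ell)$. \emph{Exponential hardness of LWE} \cite{Reg09} is the following assumption. For some $c>0$, all large $\ell$ and all $n\le2^{c\ell}$, no circuit of size $2^{c\ell}$ distinguishes $(\mathbf B,\mathbf Bs+e)$ from uniform with advantage $2^{-c\ell}$.

\subsection{Moment matching for nearly Gaussian distributions}

\begin{lemma}\label{lem:properties}
Let $x$ be $\tau$-nearly Gaussian and let $v$ be a unit vector. Then:
\begin{enumerate}
\item[(a)] $\inn{x,v}$ is within total variation distance $2\tau$ of $Z$;
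\item[(b)] $|\ex\inn{x,v}^j-\ex Z^j|\le j\tau\ex Z^j$ for every integer $1\le j\le1/\tau$;
\item[(c)] $\pr[|\inn{x,v}|>t]\le e^{-t^2/4}+e^{-1/\tau}$ for every $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The projection has the law of $\sigma Z$, where $\sigma^2=v^T\Sigma v$ is independent of $Z$. Part (a) holds because $\calN(0,\sigma^2)$ is within distance $2|\sigma^2-1|$ of $\calN(0,1)$. In (b), odd moments vanish, and for even $j$ we have $1\le\ex\sigma^j\le(1+\tau)^{j/2}\le1+j\tau$. For (c), Markov's inequality gives $\pr[\sigma^2>2]\le\tau^{1/\tau}$.
\end{proof}

\begin{proposition}[Consequence of \cite{GKK23}]\label{prop:upper}
There is a constant $C'$ such that for every $\eps>0$, some $k=\wt O(1/\eps^2)$ has the following property. Halfspaces can be testably learned up to error $\opt+\eps$ in time $(dk)^{O(k)}$
\begin{enumerate}
\item[(a)] for any one target in $\calG_d(k^{-C'k})$, given its moments of degree at most $k$;
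\item[(b)] for all of $\calG_d((dk)^{-C'k})$ simultaneously.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply \cite[Theorems 3.2 and 5.6, Corollary 3.3]{GKK23} in dimension one. They give $k=\wt O(1/\eps^2)$ and $\delta=k^{-O(k)}$ such that, under any law on $\R$ whose first $k$ moments are within $\delta$ of those of $Z$, every threshold function has a degree-$k$ approximator with $L^1$ error at most $\eps/4$.

For (a), accept if all empirical moments of degree at most $k$ are within $\delta d^{-k}/2$ of the given ones. Completeness follows from Chebyshev's inequality, because moments of degree at most $2k$ are bounded by $k^{O(k)}$. On acceptance, Lemma~\ref{lem:properties}(b) shows that every empirical projection has moments within $\delta$ of those of $Z$. Then $L^1$ polynomial regression succeeds \cite{KKMS08}, as in \cite{GKK23}.

For (b), run the same test against the Gaussian moments. By Lemma~\ref{lem:properties}(b) and polarization, each moment of degree at most $k$ of a member of $\calG_d(\tau)$ is within $k^{O(k)}\tau$ of the Gaussian one. This is less than half the slack of the test.
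\end{proof}

\section{Subspaces far from rank one}\label{sec:subspace}

Both computational lower bounds start from the following encoding of a formula.

\begin{lemma}\label{lem:subspace}
There is a constant $K_0$ with the following property. Given a gap formula $\varphi$ with $N$ clauses and an integer $K_0\le K\le\sqrt N$, one can compute an integer $\Lambda\le\exp(N/\sqrt K)$ and a subspace $V\subseteq\R^{\Lambda\times\Lambda}$ in time $\poly(N,\Lambda)$, such that:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, then $uu^T\in V$ for some unit vector $u$;
\item[(b)] otherwise, $\|X\|_{\mathrm{op}}^2\le\eta\|X\|_F^2$ for all $X\in V$, where $\eta=\exp(-N/K^{12})$.
\end{enumerate}
\end{lemma}

\paragraph{The construction.}
Color the variables with $2\Delta+1$ colors so that variables sharing a clause get different colors. Cut each color class into blocks of size $K$, adding dummy variables where needed. There are $m\le4N/K$ blocks. Put $\kappa=K+1$ and $\Lambda=\kappa^m\le\exp(N/\sqrt K)$. A $\pm1$ assignment $w$ is encoded by the unit vectors
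\[
\psi_B(w)=\kappa^{-1/2}\Big(e_0+\sum_{i\in B}w_ie_i\Big),\qquad u(w)=\bigotimes_B\psi_B(w).
\]

Each block $B$ has a left and a right register, both copies of $\C^\kappa$. View their tensor product as the space of $\kappa\times\kappa$ matrices. Let $Q_B$ project onto the orthogonal complement of the symmetric matrices with constant diagonal.

Suppose that a clause $C$ is falsified exactly when $w_i=b_i$ for all its variables $i$. Let $\xi_C=\bigotimes_{i}(e_0+b_ie_i)/\sqrt2$, a unit vector on the left registers of the blocks meeting $C$. Its inner product with the encoding of $w$ on those blocks is zero if $w$ satisfies $C$, and at least $(2/\kappa)^{3/2}$ otherwise. On the left and right registers of these blocks, let $Q_C$ project onto the sum of the ranges of $\xi_C\xi_C^T$ and of their projectors $Q_B$. Here operators are extended by the identity on the registers they do not involve.

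For a set $R$ of blocks, let $P_R$ project onto the common kernel of the $Q_C$ for which all blocks meeting $C$ lie in $R$. Write $P$ for the case where $R$ contains all blocks. These are real matrices. Let $V$ consist of the real vectors in the range of $P$, viewed as matrices whose rows and columns are indexed by the left and right registers respectively. If $w$ satisfies $\varphi$, then $u(w)u(w)^T\in V$. This proves (a).

For (b) we first show how to decode an assignment. A \emph{state} is a complex positive semidefinite matrix of trace one, and a subscript denotes a partial trace onto the indicated blocks.

\begin{lemma}\label{lem:local}
Let $\mu,\nu$ be states on the left and right registers of a set $R$ of blocks. On each block $B\in R$, choose $w$ to maximize $\psi_B(w)^T\mu_B\psi_B(w)$. If $w$ falsifies a clause $C$ whose blocks lie in $R$, then $\tr(Q_C(\mu\otimes\nu))\ge\kappa^{-7}/576$.
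\end{lemma}
\begin{proof}
Put $\delta=\kappa^{-7}/576$ and suppose the trace is less than $\delta$. Fix a block $B$ meeting $C$, so that $\tr(Q_B(\mu_B\otimes\nu_B))\le\delta$. The range of $Q_B$ contains the antisymmetric matrices, so $(1-\tr\mu_B\nu_B)/2\le\delta$. Hence $\mu_B$ and $\nu_B$ have unit eigenvectors $a$ and $b$ with eigenvalues at least $1-2\delta\ge\frac12$. It follows that $\|Q_B(a\otimes b)\|^2\le4\delta$.

Looking at the antisymmetric part again gives $1-|\inn{a,b}|^2\le8\delta$. After changing the phase of $b$ we have $\|a-b\|\le4\sqrt\delta$, and so $\|Q_B(a\otimes a)\|\le6\sqrt\delta$. The diagonal entries now give $\sum_i|a_i^2-c|^2\le36\delta$ for some $c\in\C$. By changing the phase of $a$ we may assume $c\ge0$.

Since $a_i^2-c=(a_i-\sqrt c)(a_i+\sqrt c)$, there are signs $s_i$ with $|a_i-s_i\sqrt c|^2\le|a_i^2-c|$. By Cauchy--Schwarz, $\|a-\sqrt c\,s\|^2\le6\sqrt{\kappa\delta}$. One of $\pm s/\sqrt\kappa$ encodes an assignment to $B$. Therefore
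\[
\psi_B(w)^T\mu_B\psi_B(w)\ge(1-2\delta)(1-6\sqrt{\kappa\delta})\ge1-8\sqrt{\kappa\delta}.
\]

Let $\psi$ be the encoding of $w$ on the blocks meeting $C$. A union bound over these blocks gives $\psi^T\mu_C\psi\ge1-24\sqrt{\kappa\delta}=1-\kappa^{-3}$. Splitting $\xi_C$ into its components along and orthogonal to $\psi$, we get
\[
\|\mu_C^{1/2}\xi_C\|\ge(2/\kappa)^{3/2}\sqrt{1-\kappa^{-3}}-\kappa^{-3/2}\ge\kappa^{-3/2}.
\]
So $\tr(Q_C(\mu\otimes\nu))\ge\kappa^{-3}>\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}(b)]
We use a theorem of Gurvits and Barnum \cite{GB02}: if $E$ is Hermitian on $\C^a\otimes\C^b$ and $\|E\|_F\le1$, then $I-E=\sum_jX_j\otimes Y_j$ for some positive semidefinite $X_j,Y_j$.

Let $\omega(R)\le1$ be the maximum of $\tr(P_R(\mu\otimes\nu))$ over states $\mu,\nu$. Suppose that $R$ omits fewer than $\gamma N/(K\Delta)$ blocks, and let $\mu,\nu$ attain the maximum. Decode $w$ as in Lemma~\ref{lem:local} and extend it arbitrarily. Fewer than $\gamma N$ clauses meet an omitted block, so $w$ falsifies a clause $C$ whose blocks lie in $R$. Let $R'$ be $R$ with these blocks removed.

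Since $\|Q_C\|_F\le\kappa^3$, we can write $I-\kappa^{-3}Q_C=\sum_jX_j\otimes Y_j$ as above, with $X_j$ on the left registers and $Y_j$ on the right. Moreover,
\[
P_R\preceq(I-Q_C)\otimes P_{R'}\preceq(I-\kappa^{-3}Q_C)\otimes P_{R'}.
\]
The partial traces of $X_j\mu$ and $Y_j\nu$ onto $R'$ are positive semidefinite, so they are multiples of states. Consequently,
\[
\omega(R)\le\omega(R')\sum_j\tr(X_j\mu)\tr(Y_j\nu)
=\omega(R')\big(1-\kappa^{-3}\tr(Q_C(\mu\otimes\nu))\big)
\le\omega(R')\Big(1-\frac{\kappa^{-10}}{576}\Big).
\]
Starting from the set of all blocks, we can repeat this step $\lfloor\gamma N/(3K\Delta)\rfloor$ times. For $K_0$ large enough, this gives $\|P(a\otimes b)\|^2\le\exp(-\Omega(N/K^{11}))\le\eta$ for all unit vectors $a,b$. Finally, for $X\in V$ and real unit $a,b$, we have $a^TXb=\inn{X,P(a\otimes b)}\le\sqrt\eta\|X\|_F$.
\end{proof}

\section{Hardness of testable learning over nearly Gaussian marginals}

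In this section we prove the following quantitative form of Theorem~\ref{thm:main-intro}.

\begin{theorem}\label{thm:main}
Assume ETH and the exponential hardness of LWE. There are constants $C,c_0>0$ with the following property. Let $L=\lceil\log\log d\rceil$, or let $L=\lceil(\log d)^c\rceil$ for a fixed rational $0<c\le c_0$. Then no $(1/L)$-weak tester-learner for $\calG_d(d^{-1/L^C})$ runs in time $d^L$.
\end{theorem}

\subsection{From subspaces to distributions}

Fix a subspace $V\subseteq\R^{\Lambda\times\Lambda}$, integers $n,r\ge1$, a number $0<\tau\le1/6$, and a dimension $d\ge\Lambda(n\Lambda+1)^r$. For a polynomial map $F:\R^{n\times\Lambda}\to\R^\Lambda$, let
\[
J_iF(G)=\big(\partial F_a/\partial G_{ib}\big)_{a,b\in[\Lambda]}
\]
be its Jacobian with respect to the $i$th row of $G$. Define
\[
\calH=\{F:\ \deg F\le r,\ \ J_iF(G)\in V\text{ for all }i\in[n]\text{ and all }G\}.
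\]
This space is cut out by linear equations on the coefficients of $F$, and its dimension $d_0$ is at most $d$. Compute a basis $F^1,\dots,F^{d_0}$ that is orthonormal for the inner product $\ex\inn{F(G),F'(G)}$, where $G$ is a standard Gaussian matrix. For $h\in\R^\Lambda$ and $\zeta\in\R^d$, define $x=x(G,h,\zeta)\in\R^d$ by
\begin{equation}\label{eq:x}
x_j=\sqrt{1-\tau}\,\inn{F^j(G),h}+\sqrt\tau\,\zeta_j\quad(j\le d_0),\qquad x_j=\zeta_j\quad(j>d_0).
\end{equation}
Let $D_V$ be the law of $x$ when $G,h,\zeta$ are independent standard Gaussians. Given $V$, we can sample from $D_V$ in time $\poly(d)$.

\begin{lemma}\label{lem:distribution}
Suppose that $\|X\|_{\mathrm{op}}^2\le\eta\|X\|_F^2$ for all $X\in V$, where $\eta\le\tau^{6r}$. Then $D_V\in\calG_d(\tau)$.
\end{lemma}
\begin{proof}
Given $G$, the vector $x$ is a centered Gaussian with some covariance $\Sigma\succeq\tau I$. Orthonormality gives $\ex\Sigma=I$. Fix a unit vector $v$, and put
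\[
F=\sum_{j\le d_0}v_jF^j,\qquad f=\|F(G)\|^2,\qquad f'=\sum_i\|J_iF(G)\|_F^2.
\]
Then $\ex f\le1$, $\ex f'\le r$, and $v^T\Sigma v-1=(1-\tau)(f-\ex f)$.

The gradient of $f$ with respect to the $i$th row of $G$ is $2(J_iF)^TF$. Since $J_iF\in V$, we have the pointwise bound
\[
\|\nabla f\|^2=4\sum_i\|(J_iF)^TF\|^2\le4\eta ff'.
\]
Both $f$ and $f'$ are sums of squares of polynomials of degree at most $r$. The triangle inequality and hypercontractivity therefore give $\|f\|_2\le3^r$ and $\|f'\|_2\le r3^r$. By the Poincar\'e inequality, $\var f\le4\eta r9^r\le36^r\eta$. Applying hypercontractivity to $f$, which has degree at most $2r$, we obtain
\[
\|f-\ex f\|_{1/\tau}\le(6/\tau)^r\sqrt\eta\le\tau^{-2r}\tau^{3r}\le\tau.
\]
This is condition (a) of Definition~\ref{def:near}. For condition (b), let $\sigma^2=v^T\Sigma v\ge\tau$. The density of $\inn{x,v}$ is at most $\ex[\sigma^{-1}]/\sqrt{2\pi}$. Chebyshev's inequality gives $\ex[\sigma^{-1}]\le\sqrt2+\tau^{-1/2}\cdot4\tau^2<\sqrt{2\pi}$.
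\end{proof}

When $V$ contains a rank-one matrix, labeled Gaussian examples can be embedded in $D_V$.

\begin{lemma}\label{lem:lift}
Suppose that $uu^T\in V$ for a unit vector $u$. There is a randomized map $(z,y)\mapsto(x,y')$ from $\R^n\times\{\pm1\}$ to $\R^d\times\{\pm1\}$, computable in time $\poly(d)$ given $V$ and $u$, with the following properties.
\begin{enumerate}
\item[(a)] If $z\sim\calN(0,I_n)$ and $y$ is an independent uniform sign, then $x\sim D_V$ and $y'$ is an independent uniform sign.
\item[(b)] Let $P$ be a polynomial of degree at most $r$ with Gaussian $L^2$ norm one. If $(z,y)$ has any law with $\pr[yP(z)<\tau^{1/4}]\le\theta$, then the law of $(x,y')$ has $\opt\le\theta+\tau^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw independent standard Gaussians $G',h,\zeta$, and put $G=G'(I-uu^T)+zu^T$, so that $Gu=z$. Output $x(G,h,\zeta)$ and $y'=y\sgn\inn{h,u}$. In case (a), $G$ is a standard Gaussian matrix, and the claim follows.

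For (b), consider $F(G)=P(Gu)u$. Its Jacobians are $J_iF(G)=(\partial_iP)(Gu)\,uu^T\in V$, so $F$ is a unit vector of $\calH$. Let $v\in\R^d$ be its coordinate vector, padded with zeros. By \eqref{eq:x},
\[
y'\inn{x,v}=\sqrt{1-\tau}\;yP(z)\,|\inn{h,u}|+\sqrt\tau\,y'\inn{\zeta,v}.
\]
If $yP(z)\ge\tau^{1/4}$, this is positive unless $|\inn{h,u}/\inn{\zeta,v}|\le\tau^{1/4}/\sqrt{1-\tau}$. The ratio is a standard Cauchy variable, so that event has probability at most $\tau^{1/4}$.
\end{proof}

\subsection{Pseudorandom polynomial threshold functions}\label{sec:lwe}

Next we build examples that look Gaussian and randomly labeled, but are fitted by a polynomial. Their hidden structure involves $k$ coordinates, while the polynomial has degree only $\wt O(\sqrt k)$.

\begin{lemma}\label{lem:lwe}
Let $k$ be large, with $k^2\le\ell$. Put $n=\lceil2kq^{\ell/k}\rceil$, $R=\lceil2\sqrt k\log k\rceil$ and $r=4R+1$. There is an efficient randomized map $\mathcal T:\Z_q^{n+1}\to\R^n\times\{\pm1\}$ such that:
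\begin{enumerate}
\item[(a)] $\mathcal T$ maps a uniform input to a standard Gaussian with an independent uniform label;
\item[(b)] for a $1-O(2^{-k})$ fraction of matrices $\mathbf B\in\Z_q^{(n+1)\times\ell}$, there is a degree-$r$ polynomial $P$ of Gaussian $L^2$ norm one for which $(z,y)=\mathcal T(\mathbf Bs+e)$ satisfies $\pr[yP(z)<r^{-3r}]=O(1/k)$. The probability is over $s$, $e$ and the randomness of $\mathcal T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=\sqrt{\log k}$. The density of $\beta Z$ modulo one is $p(t)=\sum_{j\in\Z}e^{-2\pi^2\beta^2j^2}\cos(2\pi jt)\ge1-k^{-2}$.

On input $(a_0,\dots,a_n)$, put $t_i=(a_i+\omega_i)/q$ modulo one, where the $\omega_i$ are independent and uniform in $[0,1)$. The label is $y=\sgn\sin(2\pi t_0)$. Independently for each $i\ge1$, let $t_i'=t_i$ with probability $1-k^{-2}$, and otherwise draw $t_i'$ from the density $1+k^2(p-1)$. Draw $z_i$ from $\calN(0,1)$ conditioned on $\beta z_i\equiv t_i'$ modulo one. If $a_i$ is uniform, then $t_i'$ has density $p$, so $z_i$ is standard Gaussian. This proves (a).

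For (b), let $b_0,\dots,b_n$ be the rows of a uniform $\mathbf B$. For $k$-subsets $S\subseteq[n]$, the events $\sum_{i\in S}b_i=b_0$ are pairwise independent. The expected number that occur is $\binom nkq^{-\ell}\ge2^k$. Sets with linearly dependent rows contribute at most a $q^{k-\ell}$ fraction of this expectation. By the inequalities of Chebyshev and Markov, with probability $1-O(2^{-k})$ some $S$ has linearly independent rows summing to $b_0$. Fix such $\mathbf B$ and $S$.

Now $t_0$ is uniform, and $(a_i)_{i\in S}$ is uniform. Hence $Y=\beta\sum_{i\in S}z_i$ has law $\calN(0,k\log k)$. Each of the following events fails with probability $O(1/k)$:
\begin{itemize}
\item $|Y|<R$, and $t_i'=t_i$ for every $i\in S$;
\item $t_0$ is at distance at least $2/k$ from $\frac12\Z$;
\item $\sum_{i\in S}t_i$ is within $1/k$ of $t_0$ modulo one.
\end{itemize}
For the last event, note that the expected distance is at most $(k+1)(\sqrt\ell+2)/q=O(k^{-2})$. When all three hold, $Y$ is at distance at least $1/k$ from $\frac12\Z$, and $y=\sgn\sin(2\pi Y)$.

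For $|Y|<R$, the polynomial $P_0(z)=\prod_{j=-2R}^{2R}(Y-j/2)$ has the same sign as $\sin(2\pi Y)$. All but at most one of its factors have absolute value at least $1/4$. So on the three events above, $yP_0(z)\ge4^{-r}/k$. On the other hand,
\[
\|P_0\|_2\le\big\||Y|+R\big\|_{2r}^r\le(R\sqrt{2r}+R)^r\le(r^2/4)^r.
\]
Taking $P=P_0/\|P_0\|_2$ gives $yP(z)\ge r^{-2r}/k\ge r^{-3r}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $C=12(2c_1+16)+6$ and $c_0=1/(C+7)$, with $c_1$ as in \eqref{eq:pcp}. Suppose that $A$ is a tester-learner as in the theorem, with running time $T=d^L$. We will decide 3SAT on $M$ clauses in time $2^{o(M)}$.

\paragraph{Parameters.}
Let $d$ be least such that $L^2\log d\ge M$, and write $\lambda=\log d$. Then $M=\Theta(L^2\lambda)$, $\log M=O(L)$, and $T=2^{o(M)}$. Reduce to a gap formula $\varphi$ with $M\le N=O(L^{c_1+2}\lambda)$ clauses, and set
\[
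K=L^{2c_1+16},\qquad k=L^8,\qquad \ell=M,\qquad \tau=e^{-\lambda/L^C}.
\]
Take $V,\Lambda,\eta$ from Lemma~\ref{lem:subspace}, and take $n,r$ from Lemma~\ref{lem:lwe}. Since $L^{C+6}=o(\lambda)$, both lemmas apply for large $M$. We have
\[
r=O(L^4\log L),\qquad \log\Lambda=O(\lambda/L^6),\qquad \log n=O(\lambda/L^5),\qquad \log(1/\eta)\ge\lambda/L^{C-6}.
\]
Therefore, for large $M$,
\begin{equation}\label{eq:params}
\Lambda(n\Lambda+1)^r\le d,\qquad \eta\le\tau^{6r},\qquad \tau^{1/4}\le r^{-3r}.
\end{equation}

Our algorithm runs $A$ on examples from $D_V$ with independent uniform labels, and declares $\varphi$ unsatisfiable if $A$ accepts. This takes time $\poly(T)=2^{o(M)}$.

\paragraph{Unsatisfiable formulas.}
By Lemmas~\ref{lem:subspace} and~\ref{lem:distribution}, we have $D_V\in\calG_d(\tau)$. So $A$ accepts with probability at least $0.99$.

\paragraph{Satisfiable formulas.}
We claim that, for large $M$, $A$ accepts with probability at most $1/4$. Suppose not, and fix a unit vector $u$ with $uu^T\in V$. Consider the following test, which has $\varphi$ and $u$ hardwired. It takes $T'=T+O(L^2)$ vectors in $\Z_q^{n+1}$, and applies to each the map $\mathcal T$ followed by the map of Lemma~\ref{lem:lift}. It runs $A$ on the first $T$ of the resulting examples. It outputs $1$ if $A$ accepts and the hypothesis errs on more than a $\frac12-\frac1{2L}$ fraction of the remaining examples.

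If the input vectors are uniform, the examples come from $D_V$ with uniform labels. Every hypothesis then has error $\frac12$. By Hoeffding's inequality, the test outputs $1$ with probability at least $0.24$.

Suppose instead that the inputs are $\mathbf Bs_j+e_j$, for one uniform $\mathbf B$ and independent pairs $(s_j,e_j)$. Given $\mathbf B$, the examples are independent and identically distributed. By Lemmas~\ref{lem:lift} and~\ref{lem:lwe} and \eqref{eq:params}, all but a $o(1)$ fraction of the matrices $\mathbf B$ give
\[
\opt\le O(1/k)+\tau^{1/4}\le1/L.
\]
By soundness and Hoeffding's inequality, the test outputs $1$ with probability at most $0.03$.

Anyone who knows $\mathbf B$ can generate inputs of either kind. A hybrid argument over the $T'$ inputs therefore gives a circuit of size $\poly(T)$ that distinguishes $(\mathbf B,\mathbf Bs+e)$ from uniform with advantage at least $0.2/T'$. Since $n$ and $\poly(T')$ are $2^{o(\ell)}$, this contradicts the hardness of LWE. The claim follows, and our algorithm contradicts ETH. \qed

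\section{Testing anticoncentration over strictly subexponential distributions}

The distributions $D_V$ may have heavy tails at extremely small probabilities. To control the tails everywhere, we use a product of factors whose deviations occur at widely separated scales. At any given probability, only one factor then contributes significantly.

\begin{theorem}\label{thm:exact}
Fix $\delta>0$. Suppose that a tester, given samples, accepts every member of $\calS_\alpha$ and rejects every $\delta$-degenerate distribution, each with probability at least $0.99$.
\begin{enumerate}
\item[(a)] Under ETH, if $\alpha=0$ then it does not run in polynomial time.
\item[(b)] Under Gap-ETH, there is $c=c(\delta)>0$ such that, for all sufficiently small $\alpha>0$, it does not run in time $d^{\alpha^{-c}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $j$ with $0.9^j\le\delta^2$. Let $\varphi$ be a gap formula with $N$ clauses, and let $K\ge\max\{K_0,4\}$ be at most polylogarithmic in $N$. For $i\in[j]$, apply Lemma~\ref{lem:subspace} with parameter $K_i=K^{26^{j-i}}$ to obtain $V_i,\Lambda_i,\eta_i$. Put $\theta=K_1^{-12}$. For large $N$, the bounds of that lemma give
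\begin{equation}\label{eq:scales}
\eta_1\le0.01,\qquad \eta_{i+1}\le\eta_i/2,\qquad \Lambda_1\cdots\Lambda_{i-1}\le\eta_i^{-1/2},\qquad \Lambda_i^\theta\le\eta_i^{-1}.
\end{equation}
For the third inequality, use $\sum_{l<i}N/\sqrt{K_l}\le2N/K_i^{13}\le N/(2K_i^{12})$.

Let $g_i$ be uniform on the sphere of radius $\sqrt{\Lambda_i}$ in $\R^{\Lambda_i}$, and let $h$ be a standard Gaussian in $\bigotimes_i\R^{\Lambda_i}$, all independent. Regard $g_1\otimes\dots\otimes g_j\otimes h$ as an element of $\bigotimes_i\R^{\Lambda_i\times\Lambda_i}$, with $g_i$ supplying the $i$th row index and $h$ supplying the column indices. Let $x$ be its orthogonal projection onto $V_1\otimes\dots\otimes V_j$, written in an orthonormal basis. Then $x$ is isotropic. Pad it with independent standard Gaussians to dimension $d=\lceil\exp(4N/\sqrt K)\rceil$.

\emph{Satisfiable formulas.} In the direction $\bigotimes_iu_iu_i^T$, the projection has the law of $Z\prod_i\inn{g_i,u_i}$. On a sphere in three or more dimensions, $\ex|\inn{g_i,u_i}|\le\sqrt3/2<0.9$. The projection thus has mean absolute value at most $\delta^2$, and $x$ is $\delta$-degenerate by Markov's inequality.

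\emph{Unsatisfiable formulas.} We show that $x$ has law in $\calS_\alpha$ for every $0\le\alpha\le\theta/8$. Fix a unit vector $v_0\in V_1\otimes\dots\otimes V_j$, and obtain $v_i$ from $v_{i-1}$ by contracting its $i$th row index with $g_i$. Then $\inn{x,v_0}$ has the law of $\sigma Z$, where $\sigma=\|v_j\|$.

Given $g_1,\dots,g_{i-1}$, write $v_{i-1}=\sum_bX_b\otimes f_b$, with $X_b\in V_i$ and the $f_b$ orthonormal in the remaining factors. Unless $v_{i-1}=0$, we have $\|v_i\|^2=\|v_{i-1}\|^2\,g_i^T\rho g_i$, where
\[
\rho=\frac{\sum_bX_bX_b^T}{\sum_b\|X_b\|_F^2},\qquad \tr\rho=1,\qquad 0\preceq\rho\preceq\eta_iI.
\]
Consider first $W=g^T\rho g$ for a standard Gaussian $g$. Integration by parts gives $\ex W^{p+1}\le(1+2p\eta_i)\ex W^p$, so $\|W\|_p\le1+2p\eta_i$ for integers $p\ge1$. Concavity of the logarithm gives
\[
\ex W^{-1}=\int_0^\infty\det(I+2t\rho)^{-1/2}\,dt\le\int_0^\infty(1+2t\eta_i)^{-1/(2\eta_i)}\,dt=\frac1{1-2\eta_i}.
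\]
Both bounds pass to $g_i$, by Jensen's inequality in the radial variable. In particular, the $v_i$ are almost surely nonzero. We also have $g_i^T\rho g_i\le\Lambda_i$. Conditioning successively, we obtain
\[
\ex\sigma^{-2}\le\prod_i(1-2\eta_i)^{-1}\le2,\qquad \|\sigma^2\|_p\le\prod_i\min\{\Lambda_i,\,1+2p\eta_i\}.
\]

By \eqref{eq:scales}, the factors with $p\eta_i<1$ contribute at most $e^4$ to the last product. If any others exist, let $i$ be the largest index with $p\eta_i\ge1$. The factors up to $i$ contribute at most
\[
\eta_i^{-1/2}\,\Lambda_i^{\theta/4}(3p\eta_i)^{1-\theta/4}\le3p^{1-\theta/4}.
\]
Hence $\|\sigma^2\|_p\le3e^4p^{1-\theta/4}$. A direction that involves the padding replaces $\sigma^2$ by a convex combination of $\sigma^2$ and $1$, which preserves this bound and $\ex\sigma^{-2}\le2$. So every unit projection has density at most $\sqrt2/\sqrt{2\pi}<1$, and
\[
\|\sigma Z\|_p\le\|\sigma Z\|_{2p}\le\sqrt{6e^4}\,p^{1-\theta/8}\le20p^{1/(1+\alpha)}.
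\]

The tester therefore decides $\varphi$ whenever $\alpha\le\theta/8$. For (a), take $K=\lceil\log M\rceil^{2c_1+4}$ in the reduction \eqref{eq:pcp}, so that $\poly(d)=2^{o(M)}$. For (b), take $K$ to be the largest integer with $8\alpha K_1^{12}\le1$, so that $K=\alpha^{-\Omega_\delta(1)}$. A tester with running time $d^a$ then decides gap formulas in time $\exp(O((a+1)N/\sqrt K))$. Gap-ETH forces $a+1=\Omega(\sqrt K)$.
\end{proof}

\section{A lower bound for every target}

An SQ algorithm asks for expectations of functions $\phi(x,y)\in[-1,1]$ and receives answers that are accurate up to some tolerance. We use the standard variance argument for SQ lower bounds, with the Gaussian randomness placed in the weight vector instead of the example.

\begin{theorem}\label{thm:sq}
Let $D$ be a distribution on $\R^d$ whose unit projections have density at most $C_1$ and satisfy $\|\inn{x,v}\|_j\le C_2j$ for all integers $j\ge1$. Let $\eps$ be sufficiently small and $d\ge C_3\eps^{-8}$, where $C_3$ depends only on $C_1,C_2$. Any SQ algorithm that agnostically learns halfspaces with respect to $D$ up to excess error $\eps$ makes $d^{\Omega(1/\eps^2)}$ queries or uses tolerance $d^{-\Omega(1/\eps^2)}$.
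\end{theorem}
\begin{proof}
Let $c=1/(12C_1)$, and let $E(x)$ be the indicator of $\|x\|\ge c\sqrt d$. If $E(x)=0$, then at least $3/4$ of all unit vectors $v$ have $|\inn{x,v}|\le2c$. Averaging the density bound over $v$ gives $\frac34\pr[E=0]\le4cC_1$, so $\ex E\ge\frac12$.

Write $\hat x=x/\|x\|$, and let $g\sim\calN(0,I_d)$. Let $\phi:\R^d\to[-1,1]$ be arbitrary, and let $f:\R\to[-1,1]$ have vanishing Hermite coefficients in degrees $1,\dots,j-1$. For independent $x,x'\sim D$, the Hermite expansion gives
\begin{equation}\label{eq:variance}
\var_g\ex_x\big[\phi(x)E(x)f(\inn{g,\hat x})\big]\le\ex_{x,x'}\big[E(x)|\inn{\hat x,\hat x'}|^j\big]\le\Big(\frac{C_2j}{c\sqrt d}\Big)^j.
\end{equation}

By \cite{DKPZ21}, for some $k=\Theta(1/\eps^2)$ there is a function $f:\R\to[-1,1]$ with $\ex[f(Z)Z^i]=0$ for $0\le i<k$ and $\ex[f(Z)\sgn Z]\ge16\eps$. (This is the dual form of their lower bound on the $L^1$ approximate degree of the sign function.) Given $g$, label $x\sim D$ so that $\ex[y\mid x]=E(x)f(\inn{g,\hat x})$. The correlation of $y$ with $\sgn\inn{g,x}$ has mean at least $8\eps$ over $g$. Its variance is $O(1/\sqrt d)$, by \eqref{eq:variance} applied to $f\cdot\sgn$ with $j=1$. So $\opt\le\frac12-2\eps$ with probability at least $0.9$.

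Answer every query as if the labels were independent uniform signs. The queries and the output are then independent of $g$. For $j=k$, the bound \eqref{eq:variance} is at most $d^{-k/4}$, and the mean over $g$ is zero. So each answer is within $d^{-k/16}$ of the truth, except with probability $d^{-k/8}$. The same holds for the correlation of the output with $y$. If there are fewer than $d^{k/16}$ queries, then with probability at least $0.8$ all answers are valid for tolerance $d^{-k/16}$, and the output has error more than $\frac12-\eps\ge\opt+\eps$.
\end{proof}

\section{Discussion}

Two gaps remain. First, our bounds do not completely settle whether a tester-learner must know its target. Theorem~\ref{thm:main} covers arbitrary tester-learners, but allows an additive $e^{-1/\tau}$ in the tails. Theorem~\ref{thm:exact} keeps the exact tail bound, but covers only testers that reject degenerate distributions. The second theorem does need tails heavier than Gaussian. For subgaussian distributions and small $\delta$, the certificates of \cite{DHPT25} and the Paley--Zygmund inequality give a polynomial-time tester.

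Second, for a known target with $\alpha<1$, Theorem~\ref{thm:sq} gives the exponent $\Omega(\eps^{-2})$, while moment matching gives $\wt O(\eps^{-(1+\alpha)/\alpha})$. We do not know whether some target requires the larger exponent.

\end{document}
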